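# Spectrally-Thin Trees, Edge Connectivity and Two-Component Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Harvey and Olver, and independently Goemans, exhibited weighted graphs with $n$ vertices and connectivity $k$ in which every spanning tree has spectral thinness $\Omega(\sqrt n/k)$. We determine how far this lower bound can be improved. The worst case is $(1+o(1))\sqrt n/k$. A new example, which beats that of Harvey and Olver by a factor tending to $\sqrt2$, attains this value, and a deterministic polynomial-time algorithm matches it on every weighted graph of connectivity $k$.

We also show that every such graph has a spanning tree whose eigenvalues relative to the graph have root mean square $O(1/k)$, and that this fails for every power mean of exponent greater than two. For simple unweighted graphs, the worst-case spectral thinness is $\Theta(\min\{1,\sqrt n/k^{3/2}\})$.

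The main ingredient is an asymptotically sharp bound on the average effective resistance across a cut. It is proven by combining a count of two-component spanning forests with a fractional packing of arborescences.

## 1 Introduction

A spanning tree $T$ of a graph $G$ is *$\alpha$-thin* if it has at most $\alpha$ edges per unit of weight in every cut of $G$. It is *$\alpha$-spectrally-thin* if the Laplacians satisfy $L_T\preceq\alpha L_G$. The spectral condition is the stronger one, and it can be checked by computing an eigenvalue.

The known constructions of spectrally-thin trees start from a bound on effective resistances. If every edge has resistance at most $\epsilon$, then the pipage rounding algorithm of Harvey and Olver [HO] finds an $O(\epsilon\log n/\log\log n)$-spectrally-thin tree. They also deduce from the theorem of Marcus, Spielman and Srivastava [MSS] that $O(\epsilon)$-spectrally-thin trees exist. Anari and Oveis Gharan [AO1] showed that it is enough for the low-resistance edges to form a well-connected spanning subgraph.

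In applications, the available hypothesis is usually that every cut has weight at least $k$. A recent preprint [OAI] proves that this suffices for an $O(1/k)$-thin tree. The spectral analog is false: Harvey and Olver [HO] and Goemans [Goe] gave examples that require thinness $\Omega(\sqrt n/k)$. Obstructions of this kind have shaped later work on thin trees [AO2, KO]. In the other direction, taking a trace gives $O(n/k)$, and we are not aware of a better general bound for weighted graphs. We close this gap, including the leading constant.

### 1.1 Motivation and Results

As in [HO], the graph $G$ has positive edge weights and its spanning trees are unweighted. We say that $G$ has *connectivity $k$* if every cut has weight at least $k$. For a spanning tree $T$, let
$$\lambda_1(T)\ge\dots\ge\lambda_{n-1}(T)$$
be the nonzero eigenvalues of $L_G^+L_T$. The spectral thinness of $T$ is $\lambda_1(T)$. All implied constants are absolute.

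**Theorem 1.1.** *Let $n\ge6$ and $k>0$.*

*(a) There is a weighted graph with $n$ vertices and connectivity $k$ in which every spanning tree satisfies*
$$\lambda_1(T)\ \ge\ \frac{\sqrt n-O(1)}{k}.$$

*(b) In any weighted graph with $n$ vertices and connectivity $k$, one can find in deterministic polynomial time a spanning tree with*
$$\lambda_1(T)\ \le\ \frac{\sqrt n+O(n^{2/5}\log n)}{k}.$$

A large value of $\lambda_1$ might be caused by a single bad direction. The next result says how much of the spectrum can be forced to be large.

**Theorem 1.2.** *In any weighted graph with $n$ vertices and connectivity $k$, one can find in deterministic polynomial time a spanning tree with*
$$\frac1{n-1}\sum_{j=1}^{n-1}\lambda_j(T)^2\ \le\ \frac{12}{k^2}.$$
*In particular, $\lambda_j(T)\le\sqrt{12n/j}\,/k$ for all $j$. Conversely, for all $1\le j<n$ and $k>0$, some weighted graph with $n$ vertices and connectivity $k$ has $\lambda_j(T)=\Omega(\sqrt{n/j}\,/k)$ for every spanning tree.*

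So connectivity $k$ does give spectral thinness $O(1/k)$ in the mean-square sense. The exponent two is the largest possible. For $p\ge2$, the theorem shows that the worst-case value of $\min_T\big(\frac1{n-1}\sum_j\lambda_j(T)^p\big)^{1/p}$ is $\Theta(n^{1/2-1/p}/k)$.

The extremal graphs above have edges of weight comparable to $k$. Forbidding such edges changes the answer.

**Theorem 1.3.** *Let $1\le k<n$ be integers. Over simple, unweighted graphs with $n$ vertices and connectivity $k$, the largest value of $\min_T\lambda_1(T)$ is*
$$\Theta\big(\min\{1,\ \sqrt n/k^{3/2}\}\big).$$

Thus connectivity guarantees an $o(1)$-spectrally-thin tree in a simple graph exactly when $k/n^{1/3}\to\infty$. The upper bound in Theorem 1.3 relies on [AO1], and we claim it only as an existence result.

### 1.2 Techniques

A tree is no thinner than the resistance of any of its edges, and it contains an edge of every cut. So the central question is how large the resistances across one cut can be. The main technical result, Theorem 3.3, bounds their weighted average by $(1+\sqrt{n+1})/k$. Its proof has three steps.

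- A concavity argument lets us sever the edges of the cut and attach both loose ends to a new root.
- A known formula [LC, RSW] expresses the total weight of the two-component spanning forests as a sum of quadratic terms, one per edge.
- Every arborescence enters the rootless component of every such forest. With Edmonds' theorem, this bounds the same total by a sum of linear terms. Completing the square on each edge gives the sharp constant.

To build the trees we use the concave pessimistic estimators of [HO]. Their matrix estimator alone would lose a nearly logarithmic factor. We apply it only to edges of small resistance, and add a quadratic estimator that keeps the vectors of the remaining tree edges almost orthogonal. Theorems 1.1 and 1.2 do not use [MSS].

## 2 Preliminaries

Let $G=(V,E,w)$ be connected, with $|V|=n$. The cut defined by $S\subset V$ is $\delta(S)$, and $w(F)$ is the total weight of an edge set $F$. For $e=uv$ let $b_e=\mathbf 1_u-\mathbf 1_v$, so that
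$$L_G=\sum_{e\in E}w_eb_eb_e^{\mathsf T},\qquad L_T=\sum_{e\in T}b_eb_e^{\mathsf T}.$$
The *energy* of $h\in\mathbb R^V$ is $h^{\mathsf T}L_Gh$. Write $R(u,v)$ for effective resistance, and $R_e=R(u,v)$ when $e=uv$. Let $L_G^{+/2}$ be the square root of the pseudoinverse of $L_G$, and put $z_e=L_G^{+/2}b_e$. Then
$$\|z_e\|^2=R_e,\qquad \sum_ew_ez_ez_e^{\mathsf T}=\Pi,\tag{1}$$
where $\Pi$ is the orthogonal projection onto the image of $L_G$. Taking a trace gives Foster's identity $\sum_ew_eR_e=n-1$. The numbers $\lambda_j(T)$ are the nonzero eigenvalues of $\sum_{e\in T}z_ez_e^{\mathsf T}$.

An *arborescence* rooted at $o$ is a spanning tree directed away from $o$. Edmonds [Edm] proved that a nonnegative vector on the arcs of a digraph dominates a convex combination of arborescences whenever every nonempty set avoiding $o$ is entered by arcs of total value at least one. Giving both orientations of each edge $e$ the value $w_e/k$ yields the following.

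**Theorem 2.1 (Edmonds).** *If $G$ has connectivity $k$ and $o\in V$, then some convex combination $x$ of arborescences rooted at $o$ has $x_{uv},x_{vu}\le w_e/k$ for every edge $e=uv$.*

Forgetting directions gives a point $y\le2w/k$ of the spanning tree polytope. Such a point can be found in polynomial time by linear programming over that polytope.

A function $g$ on the spanning tree polytope is *concave under swaps* if it is concave along every direction $\mathbf 1_e-\mathbf 1_f$.

**Theorem 2.2 (Harvey–Olver [HO]).**

*(a) Given a point $y$ of the spanning tree polytope and a value oracle for a function $g$ that is concave under swaps, deterministic pipage rounding finds in polynomial time a spanning tree $T$ with $g(\mathbf 1_T)\le g(y)$.*

*(b) For positive semidefinite matrices $M_e$, the following function is concave under swaps:*
$$y\ \mapsto\ \operatorname{tr}\exp\Big(\sum_e\log\big(I+y_e(\exp(M_e)-I)\big)\Big).$$

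Linear functions are concave under swaps. So is $\sum_{e\ne f}c_{ef}y_ey_f$ when all $c_{ef}\ge0$, since its second derivative along $\mathbf 1_e-\mathbf 1_f$ is $-2(c_{ef}+c_{fe})$. Sums over $e\ne f$ always range over ordered pairs.

For simple graphs we also need the following special case of a result of [AO1].

**Theorem 2.3 (Anari–Oveis Gharan).** *Let $G$ be unweighted. Suppose that $(V,F)$ is a $k$-edge-connected subgraph whose edges all have resistance at most $\epsilon$ in $G$. Then $G$ has an $O(\epsilon+1/k)$-spectrally-thin spanning tree.*

## 3 Resistance Bounds from Connectivity

We first recall the formula for two-component forests. We then bound resistances in three settings: over all edges, across a single cut, and in simple graphs.

### 3.1 Two-component forests

Fix a root $o$ of a connected weighted graph. Delete its row and column from the Laplacian, invert, and pad the result with zeros to obtain a matrix $\Gamma$. For each orientation of each edge, define
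$$\ell_{uv}=\Gamma_{vv}-\Gamma_{uv}.$$
Then $\ell_{uv}+\ell_{vu}=R(u,v)$.

For a spanning forest $F$ with two components, let $S_F$ be the vertex set of the component avoiding $o$. Give $F$ the mass
$$\mu(F)=\frac1Z\prod_{e\in F}w_e,\qquad\text{where}\quad Z=\sum_{T}\prod_{e\in T}w_e$$
and $T$ ranges over spanning trees. Let $Y$ be the total mass of these forests.

**Lemma 3.1.** *We have $\ell_{uv}=\mu\{F:\ v\in S_F,\ u\notin S_F\}$, and*
$$Y=\sum_{e=uv}w_e\big(\ell_{uv}^2-\ell_{uv}\ell_{vu}+\ell_{vu}^2\big).\tag{2}$$

Identity (2) rearranges a formula of Liu and Chow [LC]. An equivalent expression in terms of resistances is due to Richman, Shokrieh and Wu [RSW]. Appendix A contains a proof.

### 3.2 The second moment

Foster's identity fixes the first moment of the edge resistances. Connectivity controls the second.

**Lemma 3.2.** *If $G$ has connectivity $k$, then $\sum_ew_eR_e^2\le4(n-1)/k$.*

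*Proof.* By Lemma 3.1, the forests with $e\in\delta(S_F)$ have total mass $R_e$. Hence
$$kY\ \le\ \sum_F\mu(F)\,w(\delta(S_F))\ =\ \sum_ew_eR_e\ =\ n-1.$$
Since $a^2-ab+b^2\ge(a+b)^2/4$, identity (2) gives $Y\ge\frac14\sum_ew_eR_e^2$. ∎

This already shows that every cut has an edge of resistance at most $2\sqrt n/k$. Removing the factor two takes more work.

### 3.3 Resistance across a cut

**Theorem 3.3.** *Let $G$ have $n$ vertices and connectivity $k$. For every $\emptyset\ne S\subsetneq V$,*
$$\frac1{w(\delta(S))}\sum_{e\in\delta(S)}w_eR_e\ \le\ \frac{1+\sqrt{n+1}}k.$$

*Proof.* Put $W=w(\delta(S))$. Write $L_G=L_0+B$, where $B$ is the Laplacian of the edges in $\delta(S)$. Let $D$ be the diagonal part of $B$, with entries $d_v$. Then $\sum_vd_v=2W$.

*Severing the cut.* Form a graph $\hat G$ on $V\cup\{o\}$ by deleting $\delta(S)$ and joining each $v$ with $d_v>0$ to a new root $o$ by an edge of weight $d_v$.

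This graph has connectivity $k$. Indeed, for $\emptyset\ne U\subsetneq V$, each edge of $G$ leaving $U$ either survives in $\hat G$ or contributes its weight to an edge from $U$ to $o$. The cut around $V$ has weight $2W\ge k$.

From now on $\Gamma$, $\ell$ and $Y$ refer to $\hat G$. On $V$ we have $\Gamma=(L_0+D)^{-1}$. Set
$$\rho_v=\Gamma_{vv},\qquad N=\sum_vd_v\rho_v.$$
We claim that
$$\sum_{e\in\delta(S)}w_eR_e\ \le\ N,\tag{3}$$
where the resistances on the left are those of $G$.

For $\eta>0$, let $A=L_0+\eta I$. The function
$$\varphi(X)=\operatorname{tr}X(A+X)^{-1}=n-\operatorname{tr}A(A+X)^{-1}$$
is concave on positive semidefinite matrices, because inversion is operator convex. Let $J$ be the diagonal matrix with entries $1$ on $S$ and $-1$ elsewhere. Then $JAJ=A$ and $JBJ=2D-B$, so
$$\varphi(B)=\tfrac12\big(\varphi(B)+\varphi(JBJ)\big)\le\varphi(D).$$
As $\eta\to0$, the right side tends to $N$. The left side tends to the left side of (3), since every $b_e$ lies in the image of $L_G$. This proves (3).

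*Bounding the forests by arborescences.* Take $x$ from Theorem 2.1, applied to $\hat G$ with root $o$. Its coordinates sum to $n$. Every arborescence has an arc entering each set $S_F$, so Lemma 3.1 gives
$$Y\ \le\ \sum_{(u,v)}x_{uv}\ell_{uv},\tag{4}$$
where the sum is over all arcs.

An edge $ov$ has $\ell_{ov}=\rho_v$ and $\ell_{vo}=0$. It contributes $d_v\rho_v^2$ to (2), and at most $d_v\rho_v/k$ to the right side of (4). Therefore
$$\sum_vd_v\rho_v^2\ \le\ \frac Nk+\sum_{e=uv\in E\setminus\delta(S)}\Big[x_{uv}\ell_{uv}+x_{vu}\ell_{vu}-w_e\big(\ell_{uv}^2-\ell_{uv}\ell_{vu}+\ell_{vu}^2\big)\Big].$$

*Completing the square.* For $0\le p,q\le w_e/k$,
$$\max_{a,b\in\mathbb R}\big[pa+qb-w_e(a^2-ab+b^2)\big]=\frac{p^2+pq+q^2}{3w_e}=\frac{p(p+\frac q2)+q(q+\frac p2)}{3w_e}\le\frac{p+q}{2k}.$$
Summing over the edges gives
$$\sum_vd_v\rho_v^2\ \le\ \frac Nk+\frac n{2k}.$$
By Cauchy–Schwarz, $N^2\le2W\sum_vd_v\rho_v^2\le(W/k)(2N+n)$. Solving this quadratic inequality and using $W\ge k$, we obtain
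$$\frac NW\ \le\ \frac1k+\sqrt{\frac1{k^2}+\frac n{kW}}\ \le\ \frac{1+\sqrt{n+1}}k.$$
The theorem follows from (3). ∎

**Remark.** These bounds are specific to graphs, and do not follow from (1) and a fractional packing of bases. Let $u_0,\dots,u_d$ be orthonormal. For $1\le i\le d$, give $u_i$ weight $k$, and give each of the two vectors $u_0\pm\sqrt d\,u_i$ weight $k/(2d)$. The weights divided by $k$ lie in the base polytope of these vectors. Every basis contains a vector of the second kind. After normalizing as in (1), that vector has squared length $(1+d/2)/k$, which is linear in the dimension.

### 3.4 Simple graphs

By Lemma 3.2, the edges of resistance at least $t$ have total weight $O(n/(kt^2))$. In a simple graph, this improves by a factor of $k$ once $t$ is a large multiple of $1/k$.

**Lemma 3.4.** *Let $C_0=2^{18}$, and let $G$ be a simple, unweighted graph with $n$ vertices and connectivity $k$. For every $t\ge C_0/k$, at most $C_0n/(k^2t^2)$ edges have resistance at least $t$.*

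The proof is in Appendix B.

## 4 Applications

### 4.1 An extremal graph

The example in [HO] joins two cycles by a light matching. We spread the same total weight over all pairs of vertices in different cycles. This allows their exponentially decaying test vector to be placed on both cycles at once, with opposite signs and almost no interaction.

*Proof of Theorem 1.1(a).* Take disjoint cycles of lengths $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$, with edges of weight $k/2$. Join every vertex of the first to every vertex of the second by an edge of weight $k/(n_1n_2)$. A cut that splits a cycle has weight at least $k$, and the only other cut has weight exactly $k$.

Any spanning tree $T$ contains an edge $uv$ with $u$ in the first cycle and $v$ in the second. Put $a=n^{-1/2}$ and $c=(1-a)/(1+a)$. With distances measured along the cycles, define
$$h(i)=\begin{cases}c^{\operatorname{dist}(u,i)}&\text{on the first cycle},\\ -c^{\operatorname{dist}(v,i)}&\text{on the second cycle}.\end{cases}$$
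The edge $uv$ shows that $h^{\mathsf T}L_Th\ge4$.

Each cycle contributes at most $k(1-c)^2\sum_{i\ge0}c^{2i}=ka$ to the energy of $h$. On each cycle we also have
$$\sum_i|h(i)|\le\frac{1+c}{1-c}=\frac1a,\qquad\sum_ih(i)^2\le\frac{1+c^2}{1-c^2}=\frac{1+a^2}{2a}.$$
Expanding the squares on the edges between the cycles, and using $n_1n_2\ge(n^2-1)/4$, gives
$$h^{\mathsf T}L_Gh\ \le\ 2ka+\frac k{n_1n_2}\Big(\frac{n(1+a^2)}{2a}+\frac2{a^2}\Big)\ \le\ \frac{4k}{\sqrt n}\big(1+O(n^{-1/2})\big).$$
Hence
$$\lambda_1(T)\ \ge\ \frac{\sqrt n}{k\,(1+O(n^{-1/2}))}\ \ge\ \frac{\sqrt n-O(1)}k.\tag{5}$$
∎

The same vector shows that every edge between the cycles has resistance at least $(\sqrt n-O(1))/k$. So Theorem 3.3 is tight up to an additive $O(1/k)$.

**Remark.** In the example of [HO], diagonalizing the cycle shows that a matching edge has resistance
$$\frac4{nk}\sum_{j=1}^{n/2}\frac1{1-\cos(4\pi j/n)+4/n}=(1+o(1))\frac{\sqrt{n/2}}k.$$
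A tree consisting of that edge and two paths has thinness at most $2/k$ larger. This is the factor $\sqrt2$ mentioned in the abstract.

### 4.2 A matching algorithm

*Proof of Theorem 1.1(b).* Scale the weights so that $k=1$, and set
$$\epsilon=\tfrac12n^{-1/10},\qquad\theta=2n^{2/5},\qquad\tau=\frac{1+\sqrt{n+1}}{1-\epsilon}.$$
By Theorem 3.3 and Markov's inequality, the edges with $R_e\le\tau$ carry at least an $\epsilon$ fraction of the weight of every cut. They therefore form a spanning subgraph $G'$ of connectivity $\epsilon$. Find a point $y^0\le2w/\epsilon$ in the spanning tree polytope of $G'$.

All resistances and vectors $z_e$ continue to refer to $G$. By (1),
$$\sum_ey^0_ez_ez_e^{\mathsf T}\ \preceq\ \frac2\epsilon I.\tag{6}$$
Call an edge of $G'$ *short* if $R_e\le\theta$, and *long* otherwise.

*Short edges.* Put $M_e=z_ez_e^{\mathsf T}/\theta$ for short edges and $M_e=0$ for long ones, so that $0\preceq M_e\preceq I$. Let $t=4+\ln(3n)$, and define
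$$g_1(y)=\exp(-t)\cdot\operatorname{tr}\exp\Big(\sum_e\log\big(I+y_e(\exp(M_e)-I)\big)\Big).$$
The logarithm indexed by $e$ is at most $2y_eM_e$ in the semidefinite order. Since $\operatorname{tr}\exp$ is monotone and $\epsilon\theta\ge1$, inequality (6) gives
$$g_1(y^0)\le n\exp\Big(-t+\frac4{\epsilon\theta}\Big)\le\frac13.$$

*Long edges.* Let $\gamma=7\epsilon^{-1}\sqrt{n/\theta}$, and define
$$g_2(y)=\frac1{\gamma^2}\sum_{e\ne f\text{ long}}y_ey_f\langle z_e,z_f\rangle^2.$$
By (6) and Lemma 3.2,
$$\gamma^2g_2(y^0)\ \le\ \frac4{\epsilon^2}\sum_{e\text{ long}}w_eR_e\ \le\ \frac4{\epsilon^2\theta}\sum_ew_eR_e^2\ \le\ \frac{16n}{\epsilon^2\theta}.$$
Thus $g_2(y^0)\le16/49<1/3$.

*Rounding.* The sum $g_1+g_2$ is concave under swaps, so Theorem 2.2 produces a spanning tree $T$ of $G'$ with $g_1(\mathbf 1_T)+g_2(\mathbf 1_T)<1$. Because the initial value is at most $2/3$, it is enough to evaluate these functions to inverse-polynomial accuracy.

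Since $g_1(\mathbf 1_T)=\exp(-t)\operatorname{tr}\exp(\sum_{e\in T}M_e)<1$, we have
$$\Big\|\sum_{e\in T\text{ short}}z_ez_e^{\mathsf T}\Big\|\le\theta t.$$
The corresponding sum over the long edges of $T$ has the same norm as the Gram matrix of their vectors. The diagonal entries of that matrix are at most $\tau$. Its off-diagonal part has Frobenius norm at most $\gamma$, because $g_2(\mathbf 1_T)<1$. Altogether,
$$\lambda_1(T)\ \le\ \tau+\gamma+\theta t\ =\ \sqrt n+O(n^{2/5}\log n).\qquad∎$$

### 4.3 The rest of the spectrum

*Proof of Theorem 1.2.* The function
$$g(y)=\sum_ey_eR_e^2+\sum_{e\ne f}y_ey_f\langle z_e,z_f\rangle^2$$
is concave under swaps, and $g(\mathbf 1_T)=\sum_j\lambda_j(T)^2$. Choose $y\le2w/k$ in the spanning tree polytope. By Lemma 3.2, the first sum is at most $8(n-1)/k^2$. By (1), the second is at most
$$\Big\|\sum_ey_ez_ez_e^{\mathsf T}\Big\|_F^2\ \le\ \frac{4(n-1)}{k^2}.$$
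Theorem 2.2(a) now gives the required tree.

For the converse, note that for each $m\ge2$ there is a graph with $m$ vertices and connectivity $k$ in which every spanning tree has thinness $\Omega(\sqrt m/k)$. For $m\ge6$ this follows from the first inequality in (5). For smaller $m$, take a path with edges of weight $k$.

Glue $j$ such graphs at one common vertex. Their sizes can be chosen to be at least $1+\lfloor(n-1)/j\rfloor\ge n/j$ each, with $n$ vertices in total. The result has connectivity $k$, and each of its spanning trees restricts to a spanning tree of every piece. On vectors that vanish at the common vertex, both Laplacian forms are direct sums over the pieces. Each piece therefore supplies an eigenvalue of size $\Omega(\sqrt{n/j}\,/k)$. ∎

### 4.4 Simple graphs

*Proof of Theorem 1.3.* We begin with the lower bound. If $n=k+1$, the graph is complete and every edge has resistance $2/n$, which suffices.

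Otherwise let $m=\lfloor(n-1)/(k+1)\rfloor=\Theta(n/k)$. Divide $n-1$ vertices into cliques $Q_1,\dots,Q_m$, each of size at least $k+1$. Join consecutive cliques by a matching of size $k$. Give the remaining vertex $o$ exactly $k$ distinct neighbors, the $j$th of which lies in $Q_{\lceil jm/k\rceil}$.

This graph is simple and has connectivity $k$. Indeed, every cut splits a clique, separates two consecutive cliques, or isolates $o$.

A spanning tree $T$ has an edge from $o$ to some clique $Q_{i_0}$. Let $s=\lceil\sqrt m\rceil$. Define $h(o)=0$, and let $h$ equal $\max\{0,1-|i-i_0|/s\}$ on $Q_i$. Then $h^{\mathsf T}L_Th\ge1$.

The matchings contribute at most $2k/s$ to the energy of $h$. At most $2sk/m+1$ neighbors of $o$ lie in the support of $h$, and each contributes at most one. Therefore
$$\lambda_1(T)\ \ge\ \frac1{1+6k/\sqrt m}\ =\ \Omega\big(\min\{1,\sqrt n/k^{3/2}\}\big).$$

For the upper bound, every spanning tree of an unweighted graph has $\lambda_1(T)\le1$. Now put $t=C_0\sqrt n/k^{3/2}$, which is at least $C_0/k$. By Lemma 3.4, at most $k/C_0$ edges have resistance at least $t$. Deleting them leaves a $\lceil k/2\rceil$-edge-connected subgraph. Theorem 2.3 gives a tree of thinness $O(t+1/k)=O(t)$. ∎

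Harvey and Olver observe that their resistance hypothesis holds in edge-transitive graphs. For simple graphs, Lemma 3.4 shows that vertex-transitivity is enough.

**Corollary 4.1.** *In a connected, simple, unweighted, vertex-transitive graph of degree $k$, every edge has resistance $O(1/k)$. Hence the graph has an $O(1/k)$-spectrally-thin spanning tree.*

*Proof.* Such a graph is $k$-edge-connected [GR, §3.3]. By Lemma 3.4, at most $n/C_0$ edges have resistance at least $C_0/k$. The orbit of any edge covers all vertices, so it contains at least $n/2$ edges of equal resistance. Thus every edge has resistance below $C_0/k$, and Theorem 2.3 applies. ∎

## Appendix A. Proof of Lemma 3.1

We use two standard consequences of the all-minors matrix-tree theorem [Cha].

- For all $u,v$, we have $\Gamma_{uv}=\mu\{F:\ u,v\in S_F\}$.
- For distinct $u,v\ne o$, the number $Z(\Gamma_{uu}\Gamma_{vv}-\Gamma_{uv}^2)$ is the sum of $\prod_{e\in F}w_e$ over the three-component spanning forests $F$ in which $o,u,v$ lie in different components.

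The first gives the stated interpretation of $\ell_{uv}$.

Adding the edge $e=uv$ is a bijection from the forests in the second statement to the two-component forests whose rootless tree contains $e$. The latter therefore have mass $w_e(\Gamma_{uu}\Gamma_{vv}-\Gamma_{uv}^2)$. This also holds when $e$ is incident to $o$, as both quantities are then zero.

The rootless tree has one more vertex than it has edges. Summing this fact against $\mu$ gives
$$Y=\sum_v\Gamma_{vv}-\sum_{e=uv}w_e\big(\Gamma_{uu}\Gamma_{vv}-\Gamma_{uv}^2\big).$$

By the definition of $\Gamma$, each $v\ne o$ satisfies $\sum_{e=uv}w_e\ell_{uv}=1$, where the sum is over the edges at $v$. Multiplying by $\Gamma_{vv}$ and summing over $v$, we get
$$\sum_v\Gamma_{vv}=\sum_{e=uv}w_e\big(\Gamma_{vv}\ell_{uv}+\Gamma_{uu}\ell_{vu}\big).$$
For a fixed edge write $a=\ell_{uv}$, $b=\ell_{vu}$ and $c=\Gamma_{uv}$. Its contribution to $Y$ is $w_e$ times
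$$(a+c)a+(b+c)b-(a+c)(b+c)+c^2=a^2-ab+b^2.\qquad∎$$

## Appendix B. Proof of Lemma 3.4

Simplicity of the graph is used only in the following claim.

**Claim B.1.** *Let $G$ be simple and unweighted, with connectivity $k$. Suppose that $h:V\to[0,1]$ takes both values $0$ and $1$, and exceeds $1/2$ on exactly $s$ vertices. Then the energy of $h$ is at least $k/(144q)$, where $q=\lceil4s/k\rceil$.*

*Proof.* Place each vertex $v$ at the point $h(v)$, and view each edge as a segment. Divide $(1/2,1)$ into $q$ disjoint open intervals of length $1/(2q)$. At least $q/2$ of them contain at most $k/2$ vertices. Let $I$ be one of these.

We show that at least $k/2$ edges overlap $I$ in length at least $1/(6q)$. If some vertex lies in the middle third of $I$, then it has at least $k$ distinct neighbors, and at least $k/2$ of them lie outside $I$. If no vertex lies there, then the cut at the midpoint of $I$ supplies $k$ edges that span the middle third.

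The squared length of an edge is at least the sum of the squares of its overlaps with the intervals. So the energy is at least $(q/2)(k/2)(6q)^{-2}$. ∎

*Proof of Lemma 3.4.* Put $r=t/8$. Choose a maximal set $U\subseteq V$ whose pairwise resistances are at least $r$, and let $m=|U|$. Let $m_t$ be the number of edges with $R_e\ge t$.

Let $P$ be the orthogonal projection onto the span of the vectors $L_G^{+/2}(\mathbf 1_u-\mathbf 1_{u'})$ with $u,u'\in U$. Its rank is at most $m-1$. Every vertex is within resistance $r$ of some vertex of $U$, so every $z_e$ is within distance $2\sqrt r$ of this span. Thus $R_e\ge t$ implies $\|Pz_e\|^2\ge t-4r=t/2$. By (1),
$$m_t\cdot\frac t2\ \le\ \sum_e\|Pz_e\|^2\ \le\ m-1.\tag{7}$$
If $m=1$ we are done, so assume $m\ge2$.

The Schur complement of $L_G$ onto $U$ is the Laplacian of a weighted graph with the same resistances between vertices of $U$. By Foster's identity, its total edge weight is at most $m/r$. Hence at least $m/2$ of its vertices have weighted degree at most $4/r$.

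The weighted degree of $u$ equals the energy in $G$ of the function $h_u$ that is $1$ at $u$, is $0$ on $U\setminus\{u\}$, and is harmonic elsewhere. These functions are nonnegative and sum to one, so the sets $\{h_u>1/2\}$ are disjoint.

Suppose $u$ has weighted degree at most $4/r$, and let $s=|\{h_u>1/2\}|$. Claim B.1 gives
$$q=\lceil4s/k\rceil\ \ge\ kr/576\ \ge\ 2.$$
Therefore $4s/k\ge q-1\ge q/2$, and so $s\ge k^2r/4608$. By disjointness, $m\le9216\,n/(k^2r)$. Substituting into (7) gives
$$m_t\ \le\ \frac{147456\,n}{k^2t^2}\ \le\ \frac{C_0n}{k^2t^2}.\qquad∎$$
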